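# Wasserstein convergence of state-space samplers: Kalman's problem and a square law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic differential equations that sample from a density $\propto\exp(-f(x))$ by feeding $\nabla f$ into a linear system with additive noise. Their coefficients are usually tuned on Gaussian targets, and we ask what such a tuning guarantees for other targets. Suppose that all Gaussians with curvature in $[m,L]$ are approached at a rate of at least $r>0$. We prove that every target with Hessian between $mI$ and $LI$ is then approached in the $2$-Wasserstein distance at a rate of order at least $r^2$, when the auxiliary variables start at equilibrium. The constants are independent of the dimension and no contractivity is assumed. The exponent $2$ is optimal: it is attained by a generalized Langevin equation, on targets whose Hessians are arbitrarily close to the identity.

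## 1 Introduction

Many algorithms for sampling from a density $\propto\exp(-f(x))$ in $\mathbb R^d$ discretize a stochastic differential equation (SDE) of the form

$$d\xi=A\xi\,dt+B\nabla f(C\xi)\,dt+\sigma\,dW,\tag{1.1}$$

where the constant matrices are chosen so that $x=C\xi$ has the target as its equilibrium distribution. Examples are the overdamped and underdamped Langevin equations, the third-order dynamics of [19] and the coloured-noise thermostats of molecular dynamics [8].

Sanz-Serna and Zygalakis [23] studied this class for $mI\preceq\nabla^2f\preceq LI$. They showed that two solutions driven by the same noise contract if the linear equations with $\nabla f(x)=Hx$, $H\in[m,L]$, have a *common* quadratic Lyapunov function. This gives dimension-free Wasserstein estimates, but it is demanding. For the underdamped equation with unit mass, it requires the friction to exceed $\sqrt L-\sqrt m$ [18]. In practice the Gaussian targets are examined one at a time; the thermostats of [8] are designed in that way.

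This paper asks what remains true when the word *common* is dropped. For deterministic feedback systems, Kalman [12] conjectured that stability for each constant gain in an interval implies stability for every nonlinearity with slope in that interval. The conjecture fails from state dimension four onwards [4, 5]. Related failures occur for the heavy-ball method [15] and, as Bou-Rabee [6] has shown, for splitting discretizations of the Langevin equation. The SDEs (1.1), however, preserve a Gibbs distribution, and this changes the answer.

The main contributions are as follows.

1. Kalman's conjecture holds for these samplers, with any number of auxiliary variables. A positive Gaussian rate $r$ implies exponential convergence in $W_2$, uniformly over all targets in the class and all dimensions.
2. The rate is at least a constant multiple of $r^2$ (Theorem 4.1). The estimate carries over to the exponential Euler integrator (Corollary 4.3).
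3. The square cannot be improved (Theorem 5.1). Gaussian tests may therefore overestimate the speed of the exact SDE by an arbitrarily large factor, even at condition numbers close to one.

Several earlier works obtain convergence without contractivity. Sharp rates for linear drifts are in [3]. For the underdamped equation, rates of the optimal order $\sqrt m$ are known in $L^2$ [7, 11] and in entropy [17]. Particular families of generalized Langevin equations are treated by hypocoercivity in [20, 21], and geometric ergodicity under structural conditions is proved in [14]. We know of no earlier criterion that covers the whole class, and of no example in which the worst rate is of smaller order than the Gaussian one. We do not track the dependence on $L/m$, so for the underdamped equation itself the cited rates are better than ours.

Section 2 fixes the notation. Section 3 describes the SDEs and reduces their convergence to a matrix inequality. Section 4 contains the general theorem and Section 5 the example that shows it to be sharp. The longer proofs are in Section 6.

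## 2 Preliminaries

### 2.1 The targets

The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We fix $0<m<L$ and set $\kappa=L/m$.

**Assumption 2.1.** $f\in C^2(\mathbb R^d)$ and $mI\preceq\nabla^2f\preceq LI$ everywhere.

### 2.2 Wasserstein distance and relative entropy

All distributions have finite second moments. For $Q\succ0$, $W_Q$ is the $2$-Wasserstein distance for the norm $\|\xi\|_Q=(\xi^TQ\xi)^{1/2}$, and $W_2=W_I$.

A distribution $\mu$ is $m$-strongly log-concave if it has a density on some linear subspace and the negative logarithm of that density is $m$-strongly convex. Let $(\xi,\xi^\star)$ be a $W_2$-optimal coupling of $\rho$ and such a $\mu$, and let $\rho_\theta$ be the law of $(1-\theta)\xi+\theta\xi^\star$. We use displacement convexity and the Talagrand and logarithmic Sobolev inequalities [25]:

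$$\mathrm{KL}(\rho_\theta|\mu)\le(1-\theta)\,\mathrm{KL}(\rho|\mu)-\frac m2\theta(1-\theta)W_2^2(\rho,\mu),\tag{2.1}$$

$$\frac m2W_2^2(\rho,\mu)\le \mathrm{KL}(\rho|\mu)\le\frac1{2m}\int\Big\|\nabla\log\frac{d\rho}{d\mu}\Big\|^2d\rho .\tag{2.2}$$

We also use Föllmer's bound [13]: if $W$ is a Brownian motion and $k$ is adapted, the law of $W+\int_0^\cdot k$ on $[0,t]$ has entropy at most $\frac12\mathbb E\int_0^t\|k\|^2$ relative to Wiener measure.

## 3 Stochastic differential equations

### 3.1 State-space form

The state $\xi=(x,y)$ has $n$ blocks in $\mathbb R^d$, the first of which is $x$. Matrices of size $n\times n$ act blockwise, and we omit the factors $\otimes I_d$. With $U(\xi)=f(x)+\frac12\|y\|^2$, the samplers are

$$d\xi=-M\nabla U(\xi)\,dt+\sqrt{2D}\,dW,\qquad D=\tfrac12(M+M^T)\succeq0,\tag{3.1}$$

where $M$ is a real $n\times n$ matrix. They preserve $\pi^\star\propto\exp(-U)$. These are the systems $A=-MS$, $B=-MC^T$ with Kronecker structure of [23, Section 3], in coordinates where $C=e_1^T$ and $S=I-e_1e_1^T$.

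We write $\Phi_t\pi$ for the law of $\xi(t)$ when $\xi(0)\sim\pi$. We call $\pi$ *admissible* if under it $y$ is standard Gaussian and independent of $x$. The law of $x$ is arbitrary. This initialization, also used in [9], is always available.

The exponential Euler (EE) integrator solves (3.1) exactly after replacing $\nabla f(x(t))$ by $\nabla f(x(h\lfloor t/h\rfloor))$. Its law after $k$ steps is $\Psi_{h,k}\pi$.

**Example 3.1.** A *chain* has $M$ equal to $\gamma e_ne_n^T$, $\gamma>0$, plus a skew-symmetric tridiagonal matrix with nonzero subdiagonal entries. The cases $n=1,2,3$ are the overdamped, underdamped and third-order Langevin equations.

### 3.2 Two rates of convergence

Let $G_H=\mathrm{diag}(H,1,\dots,1)$. For $f=H\|x\|^2/2$ the drift in (3.1) is $-MG_H\xi$, so the *Gaussian rate* is

$$r=\min_{m\le H\le L}\ \min\{\operatorname{Re}z:\ z\text{ is an eigenvalue of }MG_H\}.$$

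The *dimension-free rate* $\lambda_\star$ is the supremum of those $\lambda$ for which there is a constant $C$ such that

$$W_2(\Phi_t\pi,\pi^\star)\le Ce^{-\lambda t}\,W_2(\pi,\pi^\star),\qquad t\ge0,\tag{3.2}$$

for all $d$, all $f$ satisfying Assumption 2.1 and all admissible $\pi$.

**Remark 3.2.** The matrix $G_H^{1/2}MG_H^{1/2}$ is similar to $MG_H$ and has positive semidefinite symmetric part, so $r\ge0$. An eigenvector $v$ for a purely imaginary eigenvalue is annihilated by that symmetric part, and is therefore also an eigenvector of the transpose.

If $e_1^Tv\ne0$, a translation of $x(0)$ is never forgotten. If $e_1^Tv=0$, then $v$ describes noise-free auxiliary variables that do not interact with the others and may be deleted. After such deletions, $r>0$ is necessary for $\lambda_\star>0$. For a chain, the last entry of $v$ would vanish, and then all of them. Hence chains have $r>0$.

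In the rest of this section and in Section 4 we rescale $x$ so that $m=1$ and $L=\kappa$.

### 3.3 Convergence without contractivity

Let $g\in\mathbb R^n$ and let $W$ be $d$-dimensional. We consider the SDE with the drift of (3.1) and a different noise,

$$d\xi=-M\nabla U(\xi)\,dt+\sqrt2\,g\,dW,\tag{3.3}$$

and write $\widehat\Phi_t$ for its action on distributions.

**Proposition 3.3.** *Suppose that (3.3) has a $1$-strongly log-concave invariant distribution $\widehat\pi^\star$, and that $P\succ0$ and $\lambda>0$ satisfy*

$$MG_HP+PG_HM^T+2gg^T\succeq2\lambda(P+I),\qquad H=1,\kappa.\tag{3.4}$$

*Put $Q=P^{-1}$ and*

$$\mathcal E(\mu)=\min_\rho\Big\{\mathrm{KL}(\rho|\widehat\pi^\star)+\tfrac12W_Q^2(\mu,\rho)\Big\}.$$

*Then $\mathcal E(\widehat\Phi_t\mu)\le e^{-2\lambda t}\mathcal E(\mu)$ for every $\mu$. Moreover, $\sqrt{2\mathcal E}$ is $1$-Lipschitz for $W_Q$, and*

$$(1+\|P\|)^{-1}W_2^2(\mu,\widehat\pi^\star)\le2\mathcal E(\mu)\le\|Q\|\,W_2^2(\mu,\widehat\pi^\star).\tag{3.5}$$

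The term $2gg^T$ in (3.4) is absent from the contractivity condition of [23]. Inequalities of this type underlie entropic hypocoercivity [24]. The proof below uses coupling by change of measure [2], and trades transport cost against entropy in the spirit of [1].

*Proof.* The minimum is attained, since entropy has weakly compact sublevel sets and both terms are lower semicontinuous. The Lipschitz property and the left inequality in (3.5) follow from the triangle inequality and (2.2). For the right inequality take $\rho=\widehat\pi^\star$.

Let $\rho$ be a minimizer, let $(\xi,\xi')$ be a $W_Q$-optimal coupling of $\mu$ and $\rho$, and set $\Delta=\xi-\xi'$. Compare $\rho$ with the interpolant $\rho_\theta$ between $\rho$ and $\widehat\pi^\star$, and let $\theta\downarrow0$. By (2.1),

$$\mathrm{KL}(\rho|\widehat\pi^\star)\le(\mathbb E\|Q\Delta\|^2)^{1/2}W_2(\rho,\widehat\pi^\star)-\tfrac12W_2^2(\rho,\widehat\pi^\star)\le\tfrac12\mathbb E\|Q\Delta\|^2.\tag{3.6}$$

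Now evolve $\xi$ and $\xi'$ by (3.3) with the same noise, adding the drift $2gg^TQ\Delta$ to the equation for $\xi'$. We have $\nabla f(x)-\nabla f(x')=\bar{\mathcal H}(x-x')$ with $\bar{\mathcal H}$ symmetric and $I\preceq\bar{\mathcal H}\preceq\kappa I$. Inequality (3.4) is affine in $H$, so it holds on $[1,\kappa]$. Diagonalizing $\bar{\mathcal H}$, as in [23], and multiplying (3.4) by $Q$ on both sides gives

$$\frac d{dt}\,\tfrac12\|\Delta\|_Q^2\le-\|g^TQ\Delta\|^2-\lambda\big(\|\Delta\|_Q^2+\|Q\Delta\|^2\big).$$

The process $\xi'$ solves (3.3) driven by $W+\sqrt2\int g^TQ\Delta$. Föllmer's bound, applied conditionally on $\xi'(0)$, together with data processing and the invariance of $\widehat\pi^\star$, yields

$$\mathrm{KL}(\mathrm{law}\,\xi'(t)|\widehat\pi^\star)\le\mathrm{KL}(\rho|\widehat\pi^\star)+\mathbb E\int_0^t\|g^TQ\Delta\|^2 .$$

Adding the last two estimates,

$$\mathcal E(\widehat\Phi_t\mu)\le\mathcal E(\mu)-\lambda\int_0^t\mathbb E\big(\|\Delta\|_Q^2+\|Q\Delta\|^2\big).$$

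By (3.6), the upper right derivative of $t\mapsto\mathcal E(\widehat\Phi_t\mu)$ at $0$ is at most $-2\lambda\mathcal E(\mu)$. This function is continuous and $\mu$ is arbitrary, so Gronwall's lemma applies. ∎

### 3.4 Changing the noise

We pass from (3.1) to (3.3) by replacing the auxiliary variables with their Kalman filter estimates. Define the vector polynomial

$$p(s)=\operatorname{adj}(s+M^T)\,e_1 .$$

**Proposition 3.4.** *If $r>0$, there are $g\in\mathbb R^n$ and $0\preceq\Sigma\preceq I$, with $\Sigma e_1=e_1$ and $2gg^T=M\Sigma+\Sigma M^T$, such that the following hold.*

1. *The polynomial $N=g^Tp$ has no zeros in $\operatorname{Re}s>0$, and $|N|^2=p^*Dp$ on the imaginary axis.*
2. *For admissible $\pi$, let $\widehat\pi$ be obtained by changing the covariance of $y$ to the lower diagonal block of $\Sigma$. Then*
$$\Phi_t\pi=(\widehat\Phi_t\widehat\pi)*\mathcal N(0,I-\Sigma).$$
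*The same relation holds between the EE approximations of (3.1) and (3.3).*

The proof is in Section 6.1. The purpose of the change is the location of the zeros of $N$, which will allow us to solve (3.4).

## 4 A general theorem

**Theorem 4.1.** *Let $m=1$, $L=\kappa$ and $\|M\|,\|M^{-1}\|\le K$. If $r>0$, then (3.2) holds with*

$$\lambda=c\,r^2,$$

*where $c>0$ depends only on $n$, $\kappa$ and $K$. The prefactor $C$ depends only on $M$ and $\kappa$. In particular, $\lambda_\star\ge cr^2$.*

Some comments precede the proof.

- If $r>0$ then $M$ is invertible, so a finite $K$ always exists. By Remark 3.2, the theorem characterizes the samplers with $\lambda_\star>0$.
- No third derivatives of $f$ are needed, and no lower bound on the friction.
- If $D=gg^T$ and $g^Tp$ has no zeros in $\operatorname{Re}s>0$, Proposition 3.4 is not needed, and (3.2) holds for *all* initial distributions. This covers every chain, since there $g^Tp$ is a nonzero constant.

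The core of the theorem is a statement about $n\times n$ matrices, proved in Sections 6.2–6.5.

**Proposition 4.2.** *Under the hypotheses of Theorem 4.1, let $\|g\|^2\le K$ and let $g$ satisfy item 1 of Proposition 3.4. Then (3.4) has a solution $P\succ0$ with $\lambda=c(n,\kappa,K)\,r^2$.*

*Proof of Theorem 4.1.* Take $g$ and $\Sigma$ from Proposition 3.4; then $\|g\|^2\le K$. The distribution $\widehat\pi^\star$ associated with $\pi^\star$ is $1$-strongly log-concave. It is invariant for (3.3), because $\pi^\star$ is invariant for (3.1) and convolution with a Gaussian is injective. Convolution does not increase $W_2$, so Propositions 3.3 and 4.2 give

$$W_2(\Phi_t\pi,\pi^\star)\le W_2(\widehat\Phi_t\widehat\pi,\widehat\pi^\star)\le\sqrt{\|P^{-1}\|(1+\|P\|)}\;e^{-\lambda t}\,W_2(\widehat\pi,\widehat\pi^\star).$$

Both $W_2(\widehat\pi,\widehat\pi^\star)$ and $W_2(\pi,\pi^\star)$ equal the distance between the $x$-marginals. ∎

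**Corollary 4.3.** *In the setting of Theorem 4.1, let $\ell=1$ if $D_{11}=0$ and $\ell=1/2$ otherwise. There are $h_0,C>0$, depending only on $M$ and $\kappa$ once $\lambda$ is fixed, such that for $h\le h_0$ and admissible $\pi$,*

$$W_2(\Psi_{h,k}\pi,\pi^\star)\le Ce^{-\lambda kh/2}\,W_2(\pi,\pi^\star)+Cd^{1/2}h^\ell .$$

*Proof.* By Proposition 3.4 it is enough to treat EE for (3.3). Let $\mu_k$ be its law after $k$ steps and let $\xi_*$ minimize $U$. The root mean square of $\xi-\xi_*$ under $\mu_k$ is at most $W_2(\mu_k,\widehat\pi^\star)+\sqrt{nd}$.

Run one exact step and one EE step from $\mu_k$ with the same noise. By Gronwall's lemma they differ by at most $C\int_0^h\|x(t)-x(0)\|\,dt$. Since $(e_1^Tg)^2=D_{11}$, the $L^2$ norm of the difference is at most $Ch^2W_2(\mu_k,\widehat\pi^\star)+Cd^{1/2}h^{1+\ell}$. Proposition 3.3 now gives

$$\mathcal E(\mu_{k+1})^{1/2}\le(e^{-\lambda h}+Ch^2)\,\mathcal E(\mu_k)^{1/2}+Cd^{1/2}h^{1+\ell}.$$

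Iterate this inequality and use (3.5). ∎

## 5 Application to generalized Langevin dynamics

Let $\nu>2$ and $\delta>0$. The following sampler has the form (3.1) with $n=6$:

$$\begin{aligned}
dx&=v\,dt, & dv&=(-\nabla f(x)-\delta^{1/2}y_1)\,dt,\\
dy_2&=\nu y_1\,dt, & dy_1&=(\delta^{1/2}v-\delta y_1-\nu y_2-\delta^{3/2}y_3)\,dt+\sqrt{2\delta}\,dW,\\
dy_4&=\nu y_3\,dt, & dy_3&=(\delta^{3/2}y_1-\nu y_4)\,dt.
\end{aligned}\tag{5.1}$$

To define the targets, fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=t$ near $0$. For $x=(x_0,x')\in\mathbb R\times\mathbb R^d$ set

$$f_d(x)=\tfrac12\|x\|^2+\varepsilon d\,\chi(\alpha)\chi(\beta),\qquad\alpha=\frac{x_0}{\sqrt d},\qquad\beta=\frac{\|x'\|^2-d}{2d},\tag{5.2}$$

where $\varepsilon=\sqrt{(\nu^2-1)(\nu^2-4)}$.

On the support of the perturbation, $\|\nabla\alpha\|$ and $\|\nabla\beta\|$ are $\mathcal O(d^{-1/2})$, and $\|\nabla^2\beta\|=1/d$. Hence $\|\nabla^2f_d-I\|\le C\varepsilon$ uniformly in $d$. Note that $\varepsilon\to0$ as $\nu\downarrow2$.

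**Theorem 5.1.** *Let $0<m<1<L<4$, and fix $\nu>2$ so close to $2$ that all the $f_d$ satisfy Assumption 2.1. For (5.1), as $\delta\downarrow0$, the norms $\|M\|$ and $\|M^{-1}\|$ stay bounded, and*

$$r\asymp\delta^2,\qquad\lambda_\star\asymp\delta^4.$$

*The upper bound on $\lambda_\star$ holds even if (3.2) is required only for the targets $f_d$.*

Every $\kappa>1$ arises from such a pair $m,L$. Thus the exponent in Theorem 4.1 is optimal at every condition number. We do not claim that six is the smallest $n$ for which this happens.

The proof is in Section 6.6, and the idea is as follows. The oscillator $(y_3,y_4)$ would have an undamped mode of frequency $\nu$ if the target had curvature $\nu^2$. No Gaussian in the class comes close to that curvature. For $f_d$, however, $x_0$ is coupled to $\|x'\|^2$, which oscillates with frequency $2$. This near resonance, known in spectroscopy as a Fermi resonance, makes $x_0$ respond at frequency $\nu$ as if its curvature were $\nu^2$.

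## 6 Additional results and proofs

### 6.1 Proof of Proposition 3.4

The construction is that of stochastic realization theory [16]. Let $\zeta$ be the stationary $\mathbb R^n$-valued solution of $d\zeta=-M\zeta\,dt+\sqrt{2D}\,dW$. Its covariance is $I$, and $\zeta_1=e_1^T\zeta$ has a nonzero rational spectral density.

By Wold's theorem [16], there is a scalar Brownian motion $\widehat W$ whose increments up to any time $t$ span the same closed subspace as $\{\zeta_1(\tau):\tau\le t\}$. Moreover, the kernel that expresses $\zeta_1$ as a moving average of $d\widehat W$ has a Laplace transform without zeros in $\operatorname{Re}s>0$.

Write

$$\widehat\zeta(t)=\mathbb E\big(\zeta(t)\mid\zeta_1(\tau),\ \tau\le t\big)=\int_{-\infty}^tk(t-\tau)\,d\widehat W(\tau).$$

By the Markov property, $k(\cdot+\tau)=e^{-\tau M}k(\cdot)$ almost everywhere. Thus $k(\tau)=\sqrt2\,e^{-\tau M}g$ for some $g$, and $d\widehat\zeta=-M\widehat\zeta\,dt+\sqrt2\,g\,d\widehat W$.

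Since $\widehat\zeta_1=\zeta_1$, the covariance $\Sigma$ of $\widehat\zeta$ has the stated properties. The Laplace transform of $e_1^Tk$ is $\sqrt2\,N(s)/\det(s+M)$, so $N$ has no zeros in $\operatorname{Re}s>0$. Equating the spectral densities of $\widehat\zeta_1$ and $\zeta_1$ completes item 1.

For item 2, take $d$ independent copies of these processes and an independent $x(0)$. With $u(t)=\nabla f(x(t))$, or its frozen version for EE, the solution with initial law $\pi$ is

$$\xi(t)=\zeta(t)+e^{-tM}e_1\big(x(0)-\zeta_1(0)\big)-\int_0^te^{-(t-\tau)M}Me_1\big(u(\tau)-x(\tau)\big)\,d\tau.$$

The first block is a Volterra equation that determines $x$ on $[0,t]$ from $x(0)$ and $\zeta_1|_{[0,t]}$. Replacing $\zeta$ by $\widehat\zeta$ leaves $x$ unchanged. It gives the solution $\widehat\xi$ of (3.3), or of its EE version, with initial law $\widehat\pi$.

Finally, $\xi(t)-\widehat\xi(t)=\zeta(t)-\widehat\zeta(t)$ has law $\mathcal N(0,I-\Sigma)$. It is independent of $x(0)$ and the past of $\zeta_1$, and hence of $\widehat\xi(t)$. ∎

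### 6.2 A lemma on triangular matrices

In Sections 6.2–6.5 the hypotheses of Proposition 4.2 are in force. The constants $c$, $C$ and those implied by $\asymp$ depend only on $n$, $\kappa$ and $K$. The next lemma uses an idea found in [10].

**Lemma 6.1.** *Let $\Lambda$ be a complex $k\times k$ matrix, $k\le n$, with $\Lambda+\Lambda^*\succeq0$. Suppose that its eigenvalues $s_j$ have real parts $\sigma_j>0$.*

1. *In any Schur form, $|\Lambda_{ij}|\le2\sqrt{\sigma_i\sigma_j}$ for $i<j$.*
2. *If $|s-s_j|\ge\sigma_j/2$ for all $j$, then $\|(s-\Lambda)^{-1}\|\le C/\min_j|s-s_j|$.*
3. *If $\varphi$ is analytic in $\operatorname{Re}s>0$, then $\|\varphi(\Lambda)\|\le C\max_j\max_{|s-s_j|\le\sigma_j/2}|\varphi(s)|$.*

*Proof.* Item 1 follows from the $2\times2$ principal minors of $\Lambda+\Lambda^*$.

For item 2, multiply $s-\Lambda$ on both sides by $\mathrm{diag}(|s-s_j|^{-1/2})$. The result is triangular, with diagonal entries of modulus one and other entries of modulus at most $4$. Its inverse is therefore bounded in terms of $k$.

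For item 3, apply Cauchy's formula on the boundary of the union of the discs. At a boundary point on the $j$-th circle, $|s-s_i|\ge\max(\sigma_i/2,\operatorname{Re}s-\sigma_i)\ge\sigma_j/6$ for all $i$. By item 2 the resolvent there is at most $C/\sigma_j$, and that circle has length $\pi\sigma_j$. ∎

### 6.3 The Gaussian transfer functions

Write $s=\sigma+i\omega$ with $\sigma\ge0$, and define

$$b=e_1^Tp,\qquad a=e_1^TM^Tp,\qquad q_H=sb+Ha,\qquad E=q_1+b,\qquad T=M^T+e_1e_1^T.$$

The matrices $G_HM^T$ and $T$ differ from $M^T$ only in the first row. Hence $q_H=\det(s+G_HM^T)$, $E=\det(s+T)$, and

$$(s+G_HM^T)p=q_He_1,\qquad(s+T)p=Ee_1.\tag{6.1}$$

For $H\in[1,\kappa]$, the zeros of $q_H$ have real part at most $-r$ and modulus in $[1/K,\kappa K]$. In particular, the segment from $q_1(s)$ to $q_\kappa(s)$ avoids the origin when $\operatorname{Re}s>-r$. Therefore

$$\vartheta=\arg\frac{q_\kappa}{q_1}=\operatorname{Im}\int_1^\kappa\frac a{q_H}\,dH$$

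is harmonic in that half-plane, with $|\vartheta|<\pi$. Finally set

$$R=(s+T)^{-1},\qquad\eta=\max(\|Re_1\|,\|R^Te_1\|),\qquad w=\frac{|q_1q_\kappa|}{|E|^2},\qquad V=\frac N{\sqrt r\,E}.$$

**Lemma 6.2.** *For $\sigma\ge0$,*

$$|E|\asymp|q_1|+|q_\kappa|,\tag{6.2}$$

$$(\sigma+r)\eta^2\le Cw,\qquad(\sigma+r)\|R\|\le C,\tag{6.3}$$

$$|\vartheta|+\sigma\eta^2/w\le C|V|^{1/(4n)}.\tag{6.4}$$

*Proof.* Transposing $M$ leaves $q_H$, $b$, $E$ and $\vartheta$ unchanged, and interchanges $Re_1=p/E$ with $R^Te_1$. So in bounding $\eta$ in terms of those four functions it suffices to bound $\|p\|$.

Call $s$ *regular* if $|\omega|\le1/(2K)$ or $|s|\ge2\kappa K$. At regular points $|q_H|\asymp(1+|s|)^n$. At all points $\|p\|\le C(1+|s|)^{n-1}$.

*First step.* Multiply the first equation in (6.1) by $p^*G_H^{-1}$ and take real parts:

$$\sigma\,p^*G_H^{-1}p+p^*Dp=H^{-1}\operatorname{Re}(\bar b\,q_H).$$

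Consequently,

$$\sigma\|p\|^2\le\operatorname{Re}(\bar b\,q_H),\qquad\text{and}\qquad|N|^2=\operatorname{Re}(\bar b\,a)\ \text{ if }\sigma=0.\tag{6.5}$$

In particular $|E|^2\ge|q_1|^2+|b|^2$, so $|E|\asymp|q_1|+|b|$. This gives (6.2) at regular points. At the other points $|s|\asymp1$, and (6.2) follows from $(\kappa-1)sb=\kappa q_1-q_\kappa$.

*Second step.* By (6.2) and (6.5),

$$\sigma\|p\|^2\le|b|\min(|q_1|,|q_\kappa|)\le C|q_1q_\kappa|.\tag{6.6}$$

Let $R_H=(s+G_HM^T)^{-1}$. Item 2 of Lemma 6.1, applied to $G_H^{1/2}M^TG_H^{1/2}$ at the point $-s$, gives $\|R_H\|\le C/(\sigma+r)$. The identity $R_H(s)=(I+rR_H(s))R_H(s+r)$ then shows that $\|p/q_H\|(s)\le C\|p/q_H\|(s+r)$.

Multiply these bounds for $H=1$ and $H=\kappa$, and use (6.6) at $s+r$. This proves the first part of (6.3). The second follows from $R=R_1-Re_1e_1^TR_1$, since the last term has norm at most

$$\eta^2\Big|\frac E{q_1}\Big|\le\frac C{\sigma+r}\Big|\frac{q_\kappa}E\Big|\le\frac C{\sigma+r}.$$

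*Third step.* We estimate $\vartheta$ on the imaginary axis. By (6.5),

$$\vartheta(i\omega)=-\omega|N|^2\int_1^\kappa\frac{dH}{|q_H|^2}.\tag{6.7}$$

Since $E=q_H+b-(H-1)a$ and $\|p\|\le C|q_H|/r$, the affine function $H\mapsto q_H/E$ has modulus at least $cr$ on $[1,\kappa]$. By (6.2) its modulus is at least $c$ at one endpoint.

If its slope is small, its modulus is at least $c/2$ throughout. Otherwise $|q_H/E|^2\ge c(r^2+(H-H_0)^2)$, where $H_0\in[1,\kappa]$ minimizes the modulus. In both cases $\int_1^\kappa|E/q_H|^2dH\le C/r$, so that $|\vartheta(i\omega)|\le C|\omega||V|^2$.

The bounds at regular points, with $|\vartheta|<\pi$, also give

$$|\vartheta(i\omega)|\le C\min(|\omega|,1/|\omega|).\tag{6.8}$$

Multiplying the last two estimates gives $|\vartheta|\le C|V|$ on the axis. As $\vartheta$ is bounded, $|\vartheta|\le C|V|^{1/(4n)}$ there.

*Fourth step.* Here we use the location of the zeros of $N$. The function $V$ is a constant $v_0$ times fewer than $2n$ factors $(s-\zeta_j)^{\pm1}$, with $\operatorname{Re}\zeta_j\le0$. Thus

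$$\widetilde V=|v_0|^{1/(4n)}\prod_j(s-\zeta_j)^{\pm1/(4n)}$$

is analytic for $\sigma>0$, bounded and continuous for $\sigma\ge0$, and satisfies $|\arg\widetilde V|\le\pi/4$. On the axis, therefore, $|\vartheta|\le C\operatorname{Re}\widetilde V$. If $\mathcal U$ is the Poisson integral of $|\vartheta(i\omega)|$, the maximum principle yields

$$|\vartheta(s)|\le\mathcal U(s)\le C\operatorname{Re}\widetilde V(s)\le C|V(s)|^{1/(4n)}.\tag{6.9}$$

We also need a lower bound for $\mathcal U$. The function $b/q_H$ is analytic for $\sigma\ge0$ and behaves like $1/s$ at infinity, so $\int\operatorname{Re}(b/q_H)(i\omega)\,d\omega=\pi$. By (6.5) and (6.7), $\int|\vartheta(i\omega)/\omega|\,d\omega=\pi\log\kappa$. By (6.8), at least half of this integral comes from a range $1/C\le|\omega|\le C$. Hence

$$\mathcal U(s)\ge\frac{c\,\sigma}{1+|s|^2}.\tag{6.10}$$

*Fifth step.* In view of (6.9), it remains to show that $\sigma\|p\|^2\le C\,\mathcal U\,|q_1q_\kappa|$. At regular points this follows from (6.10). Elsewhere $|\omega|\asymp|s|\asymp1$, and we use the identity

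$$\operatorname{Im}(\bar q_1q_\kappa)=\frac{\kappa-1}H\Big(\sigma\operatorname{Im}(\bar b\,q_H)-\omega\operatorname{Re}(\bar b\,q_H)\Big).$$

Choose $H\in\{1,\kappa\}$ with the smaller $|q_H|$. Then (6.5), (6.6), (6.9) and (6.10) give

$$\sigma\|p\|^2\le\operatorname{Re}(\bar b\,q_H)\le C(|\vartheta|+\sigma)|q_1q_\kappa|\le C\,\mathcal U\,|q_1q_\kappa|.\qquad∎$$

### 6.4 From scalar to matrix frequencies

For an $n\times k$ matrix $Z$ and a row vector $\psi$ of length $k$, define

$$\mathcal S(Z,\psi)=\operatorname{Re}\big\langle\psi-e_1^TZ,\ \psi-e_1^TZ+(\kappa-1)e_1^TM^TZ\big\rangle.$$

If $\Lambda+\Lambda^*\succ0$, the Sylvester equation $Z\Lambda+TZ=F$ has a unique solution. Its rows are

$$e_i^TZ=\sum_j(e_j^TF)\,R_{ij}(\Lambda).\tag{6.11}$$

This is checked on eigenvectors when $\Lambda$ is diagonalizable, and follows by continuity in general.

**Lemma 6.3.** *If $k\le n$, $\Lambda+\Lambda^*\succ0$ and $Z\Lambda+TZ=e_1\psi$, then*

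$$c\,r\|Z\|_F^2\le\mathcal S(Z,\psi)+\frac Cr\|g^TZ\|^2 .$$

*Proof.* Let $\epsilon>0$, to be fixed below. After a unitary change of columns, $\Lambda$ is upper triangular with diagonal entries $s_j$, ordered so that $|V(s_j)|\ge\epsilon$ exactly for $j\le l$. A subscript $j$ on a function denotes its value at $s_j$. The columns of $Z$ satisfy

$$z_j=R(s_j)(e_1\psi_j-t_j),\qquad t_j=\sum_{i<j}\Lambda_{ij}z_i.$$

Put $J^2=\sum_j\sigma_j\eta_j^2|\psi_j|^2$. Item 1 of Lemma 6.1 and (6.3) give

$$\sqrt{\sigma_j}\,\|z_j\|\le J+C\sum_{i<j}\sqrt{\sigma_i}\,\|z_i\|.$$

By induction, $\sqrt{\sigma_j}\|z_j\|\le CJ$ and $\|t_j\|\le C\sqrt{\sigma_j}\,J$. Using (6.3) again,

$$r\|Z\|_F^2\le C\sum_j(r+\sigma_j)\eta_j^2|\psi_j|^2\le C\sum_jw_j|\psi_j|^2.\tag{6.12}$$

Since $e_1^TM^TR=e_1^TR(T-I)$, the $j$-th entries of the two vectors in $\mathcal S$ are

$$\frac{q_1}E(s_j)\,\psi_j+\mathcal O(\sqrt{\sigma_j}\,\eta_jJ),\qquad\frac{q_\kappa}E(s_j)\,\psi_j+\mathcal O(\sqrt{\sigma_j}\,\eta_jJ).$$

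The quantities $q_1/E$, $q_\kappa/E$, $w$ and $\sigma\eta^2$ are bounded, by (6.2) and (6.3). Therefore

$$\mathcal S\ge\sum_jw_j\cos\vartheta_j\,|\psi_j|^2-CJ^2=\sum_j\big(w_j\cos\vartheta_j-C\sigma_j\eta_j^2\big)|\psi_j|^2,$$

with $C$ independent of $\epsilon$. By (6.4) we may fix $\epsilon=\epsilon(n,\kappa,K)$ so that the last bracket is at least $w_j/2$ for $j>l$. Then

$$\mathcal S\ge\tfrac12\sum_jw_j|\psi_j|^2-C\sum_{j\le l}|\psi_j|^2.\tag{6.13}$$

Let $Z'$ and $\psi'$ consist of the first $l$ columns of $Z$ and $\psi$. They solve the Sylvester equation for the leading $l\times l$ block $\Lambda'$. By (6.11),

$$\psi'=r^{-1/2}\,g^TZ'\,(1/V)(\Lambda').$$

The function $V$ has no zeros or poles in $\operatorname{Re}s>0$, so $|V|\ge3^{-n}|V(s_j)|$ on the disc $|s-s_j|\le\sigma_j/2$. Item 3 of Lemma 6.1 now gives $\|\psi'\|^2\le Cr^{-1}\|g^TZ\|^2$. Combine this with (6.12) and (6.13). ∎

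### 6.5 Proof of Proposition 4.2

We argue by duality, as in Rantzer's proof of the Kalman–Yakubovich–Popov lemma [22]. Put $\lambda=c_0r^2$ with $0<c_0\le1$, and suppose that no $P\succ0$ satisfies (3.4) strictly.

By separation from the positive definite cone, there are $X_0,X_1,X_\kappa\succeq0$, not all zero, such that $X=X_1+X_\kappa$ satisfies

$$\sum_{H=1,\kappa}(G_HM^TX_H+X_HMG_H)-2\lambda X=-X_0,\qquad g^TXg\le\lambda\operatorname{tr}X.$$

Then $X\ne0$, and we normalize $\operatorname{tr}X=1$. Write $X=ZZ^T$ with $Z$ of full column rank $k\le n$, and $X_\kappa=Z\Theta Z^T$ with $0\preceq\Theta\preceq I$. Set

$$u=(\kappa-1)e_1^TM^TZ,\qquad Y=M^TZ+e_1u\Theta-\lambda Z.$$

The first relation becomes $YZ^T+ZY^T=-X_0$.

If $Z^Tv=0$, then $v^TX_0v=0$. Hence $X_0v=0$, and so $Y^Tv=0$. It follows that $Y=-Z\Lambda_0$ for some $\Lambda_0$, and then $\Lambda_0+\Lambda_0^T\succeq0$. With $\Lambda=\Lambda_0+\lambda I$ and $\psi=e_1^TZ-u\Theta$ we obtain

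$$Z\Lambda+TZ=e_1\psi+2\lambda Z,\qquad\mathcal S(Z,\psi)=-u\Theta(I-\Theta)u^T\le0.$$

Also $\|Z\|_F=1$, $\|\psi\|\le C$ and $\|g^TZ\|^2\le c_0r^2$.

Let $Z^0$ solve $Z^0\Lambda+TZ^0=e_1\psi$. By (6.11), (6.3) and item 3 of Lemma 6.1,

$$\|Z-Z^0\|_F\le C\lambda/r=Cc_0r.$$

Consequently $\mathcal S(Z^0,\psi)\le Cc_0r$ and $\|g^TZ^0\|^2\le Cc_0r^2$. Lemma 6.3 gives $\|Z^0\|_F^2\le Cc_0$. On the other hand, $r\le K$ implies $\|Z^0\|_F\ge1-Cc_0$. These bounds are incompatible when $c_0$ is small in terms of $n$, $\kappa$ and $K$. ∎

### 6.6 Proof of Theorem 5.1

Constants may now depend on $m$, $L$, $\nu$ and $\chi$. As $\delta\downarrow0$, $M$ tends to a skew-symmetric matrix with eigenvalues $\pm i$ and $\pm i\nu$, so $M$ and $M^{-1}$ stay bounded.

*First step: the Gaussian rate.* Eliminating $v,y_1,\dots,y_4$ gives the characteristic equation $s^2+sk(s)+H=0$, where

$$k(s)=\frac{\delta z}{z^2+\delta z+\delta^3},\qquad z=s+\frac{\nu^2}s.$$

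With $F=s^2+H$, it reads

$$F\,(z^2+\delta z+\delta^3)+\delta sz=0.\tag{6.14}$$

Near $s=i\nu$ we have $s=i\nu+z/2+\mathcal O(z^2)$. Put $F_0=H-\nu^2<0$. The substitutions $z=\delta u$ and $z=\delta^2u$ lead, at $\delta=0$, to the simple roots $u=-1-i\nu/F_0$ and $u=-F_0/(F_0+i\nu)$ respectively. So there are two roots $s$ with real parts

$$-\frac\delta2+\mathcal O(\delta^2),\qquad-\frac{\delta^2F_0^2}{2(F_0^2+\nu^2)}+\mathcal O(\delta^3).$$

Near $s=i\sqrt H$ we have $k=\delta/z-\delta^2/z^2+\mathcal O(\delta^3)$. The first term keeps the root on the imaginary axis, because $s/z$ is a real function of $s^2$. The second gives it the real part $-\delta^2H/(2F_0^2)+\mathcal O(\delta^3)$.

With their conjugates these are all six roots, and the expansions are uniform in $H\in[m,L]$. Thus $r\asymp\delta^2$. After rescaling $x$, Theorem 4.1 gives $\lambda_\star\ge c\delta^4$.

*Second step: the limit $d\to\infty$.* Fix $\delta$, and suppose that (3.2) holds for all the $f_d$ with constants $C_\delta$ and $\lambda>0$. Let $\mathcal N$ be the standard Gaussian on the state space. Since $\|\nabla f_d(x)-x\|^2\le Cd(\alpha^2+\beta^2)$, (2.2) shows that $W_2(\mathcal N,\pi^\star)\le C$.

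Let $\pi$ be $\mathcal N$ translated by $\theta\sqrt d$ in the coordinate $x_0$. It is admissible, and (3.2) implies

$$|\mathbb E\,\alpha(t)|\le C_\delta e^{-\lambda t}|\theta|+\mathcal O(d^{-1/2}).\tag{6.15}$$

Let $\xi^j\in\mathbb R^6$, $0\le j\le d$, collect the $j$-th coordinates of the six blocks. Put $X=\xi^0/\sqrt d$ and $S=d^{-1}\sum_{j\ge1}\xi^j(\xi^j)^T$, so that $\alpha=X_1$ and $\beta=(S_{11}-1)/2$. By Itô's formula, $(X,S)$ solves

$$\begin{aligned}
\dot X&=-M\big(X+\varepsilon\chi'(\alpha)\chi(\beta)e_1\big),\\
\dot S&=-MG_HS-SG_HM^T+2D,\qquad H=1+\varepsilon\chi(\alpha)\chi'(\beta),
\end{aligned}\tag{6.16}$$

up to martingales of variance $\mathcal O(1/d)$ on bounded time intervals.

The vector field in (6.16) is smooth, grows at most linearly and does not depend on $d$. By localization and Gronwall's lemma, $(X,S)$ converges in probability, with bounded second moments, to the solution of (6.16) that starts at $(\theta e_1,I)$. By (6.15), that solution satisfies $|\alpha(t)|\le C_\delta e^{-\lambda t}|\theta|$.

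Now divide by $\theta$ and let $\theta\to0$. The linearization of (6.16) at the equilibrium $(0,I)$, with initial value $(e_1,0)$, then satisfies $|\alpha(t)|\le C_\delta e^{-\lambda t}$. With $\rho(t)=e_1^Te^{-tM}e_1$, variation of constants gives

$$\alpha=\rho+\varepsilon\,\rho'*\beta,\qquad\beta=\varepsilon\,(\rho\rho')*\alpha.$$

Let a tilde denote the Laplace transform. Then $\widetilde\rho=(s+k)/(s^2+sk+1)$, and

$$\widetilde\alpha(s)=\frac{s+k(s)}{F(s)+sk(s)},\qquad F(s)=s^2+1-\frac{\varepsilon^2}2\Big(1-s\,\widetilde{\rho^2}(s)\Big).\tag{6.17}$$

Every pole of the rational function $\widetilde\alpha$ must have real part at most $-\lambda$.

*Third step: the value of $F(i\nu)$.* The function $\widetilde{\rho^2}$ is an entry of $(s+M\otimes I+I\otimes M)^{-1}$. No sum of two elements of $\{\pm1,\pm\nu\}$ equals $\pm\nu$, so $F$ is analytic in $(s,\delta^{1/2})$ near $(i\nu,0)$. Changing the signs of $y_1$ and $y_2$ shows that $F$ is even in $\delta^{1/2}$, and hence analytic in $\delta$.

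At $\delta=0$ we have $\rho=\cos t$ and $F(s)=s^2+1-\varepsilon^2/(s^2+4)$. This vanishes at $i\nu$ by the choice of $\varepsilon$. Thus

$$F(i\nu)=\mathcal O(\delta).\tag{6.18}$$

The imaginary part is smaller. On the imaginary axis $\operatorname{Re}k=|k|^2$, so

$$\Gamma(\omega):=\operatorname{Re}\widetilde\rho(i\omega)=\frac{|k(i\omega)|^2}{|1-\omega^2+i\omega k(i\omega)|^2}.$$

This function is nonnegative and has integral $\pi$. It is uniformly $\mathcal O(\delta^2)$ outside any fixed neighbourhood of $\{\pm1,\pm\nu\}$. If the neighbourhood is small, it never contains both $\omega$ and $\nu-\omega$. Therefore

$$\operatorname{Im}F(i\nu)=\frac{\varepsilon^2\nu}{2\pi}\int\Gamma(\omega)\Gamma(\nu-\omega)\,d\omega=\mathcal O(\delta^2).\tag{6.19}$$

*Fourth step: the slow pole.* Put $z=\delta^2u$ again, so that $k=u/(1+u+\delta u^2)$. For small $u$, the denominator in (6.17) vanishes when

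$$F(s)(1+u+\delta u^2)+su=0,\qquad s=i\nu+\tfrac12\delta^2u+\mathcal O(\delta^4).$$

At $\delta=0$ this equation has the simple root $u=0$, so it has a root $u=\mathcal O(\delta)$. By (6.18),

$$u=-\frac{F(i\nu)}{i\nu}+\mathcal O(\delta^2),$$

and (6.19) gives $\operatorname{Re}u=\mathcal O(\delta^2)$. Hence $\operatorname{Re}s=\mathcal O(\delta^4)$.

At this point the numerator in (6.17) is $i\nu+\mathcal O(\delta)\ne0$, so $s$ is a pole of $\widetilde\alpha$. We conclude that $\lambda\le C\delta^4$, with $C$ independent of $C_\delta$. ∎
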